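# A Short Proof of Linear Convergence of Gradient Methods in Structured Vector Autoregressive Models, with a Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the theorem of Lv, Cui and Liu on the linear convergence of projected gradient descent (PGD) in high-dimensional vector autoregressive (VAR) models. The theorem cannot be proved as printed: we give a norm regularizer for which its error bound is false. We prove a corrected theorem using only Jensen's inequality, the Sudakov–Fernique inequality and Gaussian concentration. The correction is necessary for every closed descent cone, up to constants. We recover the printed statement for the $l_1$, $l_{1,2}$ and nuclear norms, and for every convex regularizer when the sample size is at least the number of series.

## 1 Introduction

A structured transition matrix can be estimated from far fewer observations than it has entries. Basu and Michailidis [2] treat sparse VAR models through the spectral density, and Melnyk and Banerjee [3] consider general norms. On the computational side, Lv, Cui and Liu [1, Theorem 1] extend the PGD analysis of [4] to VAR models. They express the sample size, the rate and the statistical error through the Gaussian width of the descent cone.

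Their proof needs two separate deviation inequalities. These rest on the Hanson–Wright inequality, decoupling of tangent martingale sequences, generic chaining for mixed tails [5], the majorizing measure theorem, and an inequality $\gamma_1\le\gamma_2^2$ between Talagrand's functionals taken from [3]. The last inequality fails for general sets, since both functionals scale linearly under dilation. Tyagi and Efimov [6, Remark 2] report that they could not validate it, and note that an extra $\gamma_1$ term appears without it. The recent PGD analysis in [7] also uses chaining and keeps this term.

In this paper, we first show that the gap cannot be closed, because the printed theorem is false (Proposition 1). We then prove a corrected version (Theorem 1) by comparing both random terms of the gradient with one product $G^TH$ of independent standard Gaussian matrices. A single moment estimate for this product replaces both deviation inequalities and all the tools listed above. The complete proof is in Sections A.1 and C.

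The remaining results show that nothing valid in the printed theorem is lost. We recover it for the standard regularizers (Corollary 1), and the new error term is always attained (Proposition 2). With one further classical tool, the printed sample size and rate hold for every convex regularizer (Proposition 3).

## 2 Problem formulation

Consider the stationary Gaussian VAR model
$$x_{t+1}=\Gamma_\star^Tx_t+e_{t+1},\qquad t=0,\dots,n-1,\tag{1}$$
in $\mathbb R^d$, where $e_{t+1}\sim\mathcal N(0,\Sigma_e)$ is independent of the past. Let $X,Y,E\in\mathbb R^{n\times d}$ have rows $x_{t-1}^T,x_t^T,e_t^T$ for $1\le t\le n$. Then $Y=X\Gamma_\star+E$, and the loss is $f_n(\Gamma)=\|Y-X\Gamma\|_F^2/(2n)$.

For a convex function $\mathcal R:\mathbb R^{d\times d}\to\mathbb R$, set
$$\mathcal K=\{\Gamma:\mathcal R(\Gamma)\le\mathcal R(\Gamma_\star)\},\qquad \mathcal C=\operatorname{cone}(\mathcal K-\Gamma_\star).$$
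We exclude the trivial case $\mathcal C=\{0\}$.

The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_\star$. The Frobenius unit sphere and ball are $\mathbb S_F$ and $\mathbb B_F$. Throughout, $G,H\in\mathbb R^{n\times d}$ and $Z\in\mathbb R^{d\times d}$ are independent standard Gaussian matrices. We use two textbook facts (see [8]).

* **Sudakov–Fernique inequality.** If centered Gaussian processes satisfy $\mathbb E(A_s-A_t)^2\le\mathbb E(B_s-B_t)^2$ for all $s,t$, then $\mathbb E\sup_tA_t\le\mathbb E\sup_tB_t$.
* **Gaussian concentration.** A $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\Lambda^2$ and $\|f-\mathbb Ef\|_{L^p}\le C\Lambda\sqrt p$ for $p\ge1$, with $C$ absolute.

## 3 Single-structured transition matrices via PGD

The PGD update is
$$\Gamma_{k+1}=\mathcal P_{\mathcal K}\big(\Gamma_k-\mu\nabla f_n(\Gamma_k)\big).\tag{2}$$
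We keep the assumptions of [1].

**Assumption 1** (Stability). $\det(I-\Gamma_\star^Tz)\ne0$ whenever $|z|=1$.

**Assumption 2** (Boundedness). The spectral density $f_x(\theta)=\frac1{2\pi}\sum_l\mathbb E[x_tx_{t+l}^T]e^{-il\theta}$ satisfies $\kappa_{\min}I\preceq2\pi f_x(\theta)\preceq\kappa_{\max}I$ almost everywhere, with $\kappa_{\min}>0$.

Write $\kappa=\kappa_{\max}/\kappa_{\min}$ and $\Sigma_x=\mathbb Ex_tx_t^T$. For a bounded set $\mathcal T$ of matrices, define
$$\omega(\mathcal T)=\mathbb E\sup_{U\in\mathcal T}\langle U,Z\rangle,\qquad \omega_n(\mathcal T)=\mathbb E\sup_{U\in\mathcal T}\Big\langle U,\frac{G^TH}{\sqrt n}\Big\rangle.$$
The first quantity is the Gaussian width. The second is its finite-sample counterpart, and depends only on $\mathcal T$ and $n$. For the descent cone, abbreviate
$$\omega=\omega(\mathcal C\cap\mathbb S_F),\qquad\omega_n=\omega_n(\mathcal C\cap\mathbb B_F),\qquad\bar\omega=\max\{\omega,\omega_n\}.$$

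**Theorem 1.** *There are absolute constants $c,C,C'$ with the following property. Under Assumptions 1 and 2, run (2) from $\Gamma_0\in\mathcal K$ with $\mu=1/\kappa_{\max}$. If $u>0$ and*
$$\sqrt n>2C\kappa(\bar\omega+u),\tag{3}$$
*then with probability at least $1-ce^{-u^2}$, for all $k\ge0$,*
$$\|\Gamma_{k+1}-\Gamma_\star\|_F\le\rho^{k+1}\|\Gamma_0-\Gamma_\star\|_F+\frac\xi{1-\rho}.\tag{4}$$
*Here*
$$\rho=1-\frac1\kappa+C\frac{\bar\omega+u}{\sqrt n}<1-\frac1{2\kappa},\tag{5}$$
$$\xi=C'\sqrt{\frac{\|\Sigma_e\|}{\kappa_{\max}}}\;\frac{\bar\omega+u}{\sqrt n},\qquad \frac{\xi}{1-\rho}<2\kappa\xi.\tag{6}$$

Theorem 1 of [1] is this statement with $\omega$ in place of $\bar\omega$. We call it the *original statement*. It is true in the following cases.

**Corollary 1.** *The original statement holds, with absolute constants, whenever*

1. *$n\ge d$; or*
2. *$\mathcal R$ is the nuclear norm, or the $l_{1,2}$-norm over rows or columns; or*
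3. *$\mathcal R$ is the entrywise $l_1$-norm.*

It is false in general, even for a norm and a transition matrix with one nonzero entry.

**Proposition 1** (Counterexample). *Let $J=\operatorname{diag}(1,0,\dots,0)$, and take*
$$\Gamma_\star=\Gamma_0=J/2,\qquad\Sigma_e=I,\qquad\mathcal R(\Gamma)=|\Gamma_{11}|+\sqrt d\,\|\Gamma-\Gamma_{11}J\|_\star.$$
*Assumptions 1 and 2 hold with $\kappa_{\min}=4/9$ and $\kappa_{\max}=4$, and $\omega\le3$. However, for each fixed $n$,*
$$P\big(\|\Gamma_1-\Gamma_\star\|_F>1/4\big)\to1\qquad\text{as }d\to\infty.$$
*Consequently no absolute constants make the original statement true.*

The next two results locate the required correction.

**Proposition 2** (Necessity of $\omega_n$). *Let $\mathcal C$ be any closed convex cone. Take $\Gamma_\star=\Gamma_0=0$, $\Sigma_e=I$, $\kappa_{\min}=\kappa_{\max}=1$ and $\mathcal R=\operatorname{dist}(\cdot,\mathcal C)$, so that the descent cone is $\mathcal C$. For every $n$,*
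$$P\Big(\|\Gamma_1-\Gamma_\star\|_F\ge\frac{\omega_n}{4\sqrt n}\Big)\ge\frac1{512}.$$

**Proposition 3** (Original sample size and rate). *Theorem 1 remains true with $\omega$ in place of $\bar\omega$ in (3) and (5).*

Proposition 3 is the only result here that uses Talagrand's comparison theorem, and nothing else depends on it.

**Remark 1** (Sharpness). Suppose the original statement holds in the model of Proposition 2, for some $n,u$ satisfying its sample-size condition and $ce^{-u^2}<1/512$. Then $\omega_n\le8C'(\omega+u)$. Conversely, a bound of this form turns Theorem 1 into the original statement, with larger constants, for every model with that cone. Thus the short proof gives the original statement on every closed cone for which it is valid across models.

**Remark 2** (Comparison with related works). The projection recursion comes from [4, 1], and the spectral bound on the covariance from [2]. Gaussian decoupling by rotation and conditional concentration for chaos are classical [9, 10]. The closest argument to ours is that of van Handel [11, Section 5], who bounds the spectral norm error of a sample covariance by decoupling and a conditional Sudakov–Fernique comparison. See also [12] for time series. Our contribution is a version for arbitrary sets of matrices that treats the Gram and noise terms together. The step that bounds a radius in terms of itself appears in [13, 14].

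Proposition 3 follows the increment method of [15], and its deviation bound can also be deduced from [13]. Narrow cones of bounded width, as in Proposition 1, are used in [16, 17] for counterexamples with heavy-tailed designs.

## 4 Superposition-structured transition matrices via AltPGD

Let $\Gamma_\star=S_\star+L_\star$, with a convex regularizer for each component. Define $\mathcal K_S,\mathcal C_S,\bar\omega_S$ and $\mathcal K_L,\mathcal C_L,\bar\omega_L$ as above. The alternating method (AltPGD) of [1] is
$$S_{k+1}=\mathcal P_{\mathcal K_S}\big(S_k-\mu\nabla f_n(S_k+L_k)\big),\qquad L_{k+1}=\mathcal P_{\mathcal K_L}\big(L_k-\mu\nabla f_n(S_k+L_k)\big).$$

Assumption 3 of [1] bounds four blocks of the map $U\mapsto\Sigma_xU$ by $\kappa_{\min}/8$. These blocks sum to a map of norm at least $\kappa_{\min}$, so that assumption is never satisfied. We use instead the weaker condition extracted from it in [1, (59)].

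**Assumption 3** (Incoherence on the cones). $|\langle U,\Sigma_xV\rangle|\le\kappa_{\min}/4$ for all $U\in\mathcal C_S\cap\mathbb B_F$ and $V\in\mathcal C_L\cap\mathbb B_F$.

**Theorem 2.** *Under Assumptions 1–3, run AltPGD from $S_0\in\mathcal K_S$, $L_0\in\mathcal K_L$ with $\mu=1/\kappa_{\max}$. Put $\bar\omega=\bar\omega_S+\bar\omega_L$ and $D_k=\|S_k-S_\star\|_F+\|L_k-L_\star\|_F$. If $u>0$ and $\sqrt n>4C\kappa(\bar\omega+u)$, then with probability at least $1-ce^{-u^2}$, for all $k\ge0$,*
$$D_{k+1}\le\rho^{k+1}D_0+\frac\xi{1-\rho},\qquad\rho=1-\frac3{4\kappa}+C\frac{\bar\omega+u}{\sqrt n}<1-\frac1{2\kappa}.$$
*Here $\xi$ is as in (6), and $c,C,C'$ are absolute constants.*

# Supplementary Material

The absolute constant $C$ may differ between occurrences. We take $c=3$ in the upper bounds, so only $u\ge1$ needs proof.

## A Proof of main theorems

### A.1 Proof of Theorem 1

Let $\mathcal T=\mathcal C\cap\mathbb B_F$. The supremum of $\langle U,Z\rangle$ over $\mathcal T$ is the positive part of the supremum over $\mathcal C\cap\mathbb S_F$. The latter has mean $\omega\ge0$ and variance at most one, so
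$$\omega(\mathcal T)\le\omega+1.\tag{7}$$
Define the nonnegative, convex, positively homogeneous function
$$\Psi(M)=\sup_{U\in\mathcal T}\langle U,M\rangle+\sup_{U,V\in\mathcal T}\langle U,MV\rangle.$$

**The recursion.** Write $\Delta_k=\Gamma_k-\Gamma_\star\in\mathcal C$. Since $\Gamma_\star\in\mathcal K$, the optimality condition for the projection gives
$$\|\Delta_{k+1}\|_F^2\le\Big\langle\Delta_{k+1},\ (I-\mu\Sigma_x)\Delta_k+\frac\mu n(n\Sigma_x-X^TX)\Delta_k+\frac\mu nX^TE\Big\rangle.$$
Therefore
$$\|\Delta_{k+1}\|_F\le\big(\|I-\mu\Sigma_x\|+\delta\big)\|\Delta_k\|_F+\eta,\tag{8}$$
where $\delta=\frac\mu n\Psi(n\Sigma_x-X^TX)$ and $\eta=\frac\mu n\Psi(X^TE)$.

**The covariance.** For a matrix $A$ with rows $a_t^T$, put $\hat a(\theta)=\sum_ta_te^{it\theta}$. Then $\mathbb E\langle A,X\rangle^2=\int_{-\pi}^\pi\hat a^*f_x\hat a\,d\theta$. By Assumption 2 and Parseval's identity, the eigenvalues of $\operatorname{Cov}(\operatorname{vec}X)$ lie in $[\kappa_{\min},\kappa_{\max}]$. So do those of its principal submatrix $\Sigma_x$. In particular, $\|I-\mu\Sigma_x\|\le1-1/\kappa$.

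**The deviations.** We use two lemmas, proved in Section C. The first removes all dependence.

**Lemma 1.** *Let $A,B\in\mathbb R^{n\times d}$ be centered and jointly Gaussian, with $\operatorname{Cov}(\operatorname{vec}A)\preceq\alpha^2I$ and $\operatorname{Cov}(\operatorname{vec}B)\preceq\beta^2I$. For every nonnegative convex $\Phi$,*
$$\mathbb E\Phi(A^TB-\mathbb EA^TB)\le\mathbb E\Phi(2\alpha\beta\,G^TH).$$

**Lemma 2.** *Let $\mathcal T\subset\mathbb B_F$ be any set containing $0$, and define $\Psi$ as above. If $u\ge1$, $p=u^2$ and $\omega(\mathcal T)+u\le\sqrt n$, then*
$$\|\Psi(G^TH)\|_{L^p}\le C\sqrt n\,\big(\omega(\mathcal T)+\omega_n(\mathcal T)+u\big).$$

We have $\mathbb EX^TX=n\Sigma_x$ and $\mathbb EX^TE=0$. Apply Lemma 1 with $\Phi=\Psi^p$ to the pairs $(X,-X)$ and $(X,E)$. Then apply Lemma 2, whose hypothesis follows from (3) and (7).

By Markov's inequality, a random variable exceeds $e$ times its $L^p$-norm with probability at most $e^{-p}$. Hence each of
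$$\delta\le C\frac{\bar\omega+u}{\sqrt n},\qquad\eta\le C'\sqrt{\frac{\|\Sigma_e\|}{\kappa_{\max}}}\;\frac{\bar\omega+u}{\sqrt n}\tag{9}$$
fails with probability at most $e^{-u^2}$.

When both hold, (8) gives $\|\Delta_{k+1}\|_F\le\rho\|\Delta_k\|_F+\xi$ for all $k$. Condition (3) gives $\rho<1-1/(2\kappa)$, and iteration yields (4). ∎

### A.2 Proof of Theorem 2

Take $\mathcal T=(\mathcal C_S\cup\mathcal C_L)\cap\mathbb B_F$. Both widths are subadditive over unions of sets containing $0$, so (9) holds with $\bar\omega=\bar\omega_S+\bar\omega_L$. The projection inequality and Assumption 3 give
$$\|S_{k+1}-S_\star\|_F\le\Big(1-\frac1\kappa+\delta\Big)\|S_k-S_\star\|_F+\Big(\frac1{4\kappa}+\delta\Big)\|L_k-L_\star\|_F+\eta.$$
The same holds with $S$ and $L$ exchanged. Adding the two gives $D_{k+1}\le(1-\frac3{4\kappa}+2\delta)D_k+2\eta$, and we iterate. ∎

## B Proof of the corollary and propositions

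We use the standard estimate that an $n\times d$ standard Gaussian matrix has expected spectral norm at most $\sqrt n+\sqrt d$. We also use $\sqrt{\log(ek)}\le C\,\mathbb E\max_{i\le k}|g_i|$ for independent standard Gaussians $g_i$ (see [8]). In this section $\mathcal T=\mathcal C\cap\mathbb B_F$.

### B.1 Proof of Corollary 1

By Theorem 1 and (7), it suffices to prove $\omega_n\le C\omega(\mathcal T)$ when $\sqrt n$ exceeds a large absolute multiple of $\omega+1$. The Sudakov–Fernique inequality, applied conditionally on $G$, gives
$$\omega_n\le\frac{\mathbb E\|G\|}{\sqrt n}\,\omega(\mathcal T)\le\big(1+\sqrt{d/n}\big)\,\omega(\mathcal T).\tag{10}$$
This proves case 1.

In case 2, $\Gamma_\star\ne0$ and $\mathcal R$ is invariant under rotations on one side, say the right. For skew-symmetric $A$, the curve $\Gamma_\star e^{tA}$ stays in $\mathcal K$. Thus the closure of $\mathcal C$ contains the subspace $\{\Gamma_\star A:A^T=-A\}$. Looking at one nonzero row shows that its dimension is at least $d-1$. Hence $\omega(\mathcal T)\ge\sqrt{d-1}-1$, so $d\le Cn$ and (10) applies.

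In case 3, let $\Gamma_\star$ have $s\ge1$ nonzero entries, and put $\ell=\log(ed^2/s)$. If $W$ has $s$ entries equal to $\pm1$ and all others zero, the triangle inequality shows that $(W-\operatorname{sign}\Gamma_\star)/(2\sqrt s)\in\mathcal T$. Split the entries into $s$ blocks of size at least $\lfloor d^2/s\rfloor$. Choosing in each block the largest $|Z_{ij}|$, with its sign, gives
$$\sqrt{s\ell}\le C\omega(\mathcal T).$$
In particular, we may assume $n\ge2\ell$.

Each entry of $M=G^TH/\sqrt n$ satisfies $\mathbb Ee^{\pm\sqrt\ell M_{ij}}=(1-\ell/n)^{-n/2}\le e^\ell$. Since $x_+^2\le e^{\sqrt\ell x}$, we get
$$\mathbb E\big(|M_{ij}|-2\sqrt\ell\big)_+^2\le2e^{-\ell}\le s/d^2.$$
Every $U\in\mathcal T$ has at least half its $l_1$-norm on the support of $\Gamma_\star$, so $\|U\|_1\le2\sqrt s$. Therefore
$$\langle U,M\rangle\le4\sqrt{s\ell}+\Big(\sum_{i,j}\big(|M_{ij}|-2\sqrt\ell\big)_+^2\Big)^{1/2}.$$
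Taking the supremum and the expectation gives $\omega_n\le5\sqrt{s\ell}\le C\omega(\mathcal T)$. ∎

### B.2 Proof of Proposition 1

Here $\det(I-\Gamma_\star^Tz)=1-z/2$ and $2\pi f_x(\theta)=\operatorname{diag}(|1-e^{i\theta}/2|^{-2},1,\dots,1)$, which verifies the assumptions.

Write $\Delta\in\mathcal K-\Gamma_\star$ as $tJ+W$ with $W_{11}=0$. Then
$$\sqrt d\,\|W\|_\star\le\tfrac12-|\tfrac12+t|\le|t|\le\|\Delta\|_F.$$
Thus, for every matrix $M$,
$$\langle\Delta,M\rangle\le\big(|M_{11}|+\|M\|/\sqrt d\big)\|\Delta\|_F.\tag{11}$$
Taking $M=Z$ gives $\omega\le3$.

Now let $M=X^TE/(4n)$. Since $\Gamma_0=\Gamma_\star$, the error $\Delta_1$ is the projection of $M$ onto $\mathcal K-\Gamma_\star$. Let $\tilde M$ be $M$ with its first row and column set to zero.

Fix $n$ and let $d\to\infty$. By the law of large numbers, $XX^T/d$ and $EE^T/d$ tend to $I_n$ in probability, with or without the first columns of $X$ and $E$. Since $\sigma_n(X)\|E\|\le\|X^TE\|\le\|X\|\|E\|$, both $\|M\|/d$ and $\|\tilde M\|/d$ tend to $1/(4n)$. The law of $M_{11}$ does not depend on $d$.

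Let $v,w$ be leading left and right singular vectors of $\tilde M$. The matrix
$$\Delta'=\tfrac12\big(-J+vw^T/\sqrt d\big)$$
belongs to $\mathcal K-\Gamma_\star$ and has $\|\Delta'\|_F\le1$. From $\|M-\Delta_1\|_F^2\le\|M-\Delta'\|_F^2$ we obtain $2\langle\Delta_1,M\rangle\ge2\langle\Delta',M\rangle-1$. With (11), this gives
$$\|\Delta_1\|_F\ge\frac{\|\tilde M\|/\sqrt d-|M_{11}|-1}{2\big(\|M\|/\sqrt d+|M_{11}|\big)}\longrightarrow\frac12\quad\text{in probability}.$$

Finally, given any $c,C,C'$, choose $u>0$ with $ce^{-u^2}\le1/2$. Then choose $n$ with $\sqrt n>\max\{18C,36C'\}(3+u)$. The original statement would give $P(\|\Delta_1\|_F\le1/4)\ge1/2$ for every $d$, a contradiction. ∎

### B.3 Proof of Proposition 2

Let $h(M)=\sup_{U\in\mathcal T}\langle U,M\rangle=\|\mathcal P_{\mathcal C}M\|_F$. Then $\|\Gamma_1\|_F=h(X^TE)/n$, and $X^TE=\sum_{t=1}^ne_{t-1}e_t^T$ with $e_0=x_0$.

Let $O$ and $Q$ be the sums over odd and even $t$. Multiply the vectors $e_t$ by signs with $\varepsilon_{t-1}\varepsilon_t=(-1)^{t-1}$. This shows that $O-Q$ and $O+Q$ have the same law. Since $2h(O)\le h(O+Q)+h(O-Q)$, for every $r$,
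$$P\big(h(O)\ge r\big)\le2P\big(h(X^TE)\ge r\big).\tag{12}$$

We can write $O=G_1^TH_1$, where $G_1,H_1$ are independent standard Gaussian matrices with $\lceil n/2\rceil$ rows. Jensen's inequality and subadditivity give $\sqrt n\,\omega_n\le2\mathbb Eh(O)$.

A nonnegative sublinear function $\phi$ with optimal Lipschitz constant $\Lambda$ dominates $\langle v,\cdot\rangle_+$ for some $v$ of length $\Lambda$. Under the standard Gaussian law, it follows that $\mathbb E\phi\ge\Lambda/\sqrt{2\pi}$ and
$$\mathbb E\phi^2\le(\mathbb E\phi)^2+\Lambda^2\le8(\mathbb E\phi)^2.$$
Apply this first in $H_1$, and then to the conditional mean as a function of $G_1$. We get $\mathbb Eh(O)^2\le64(\mathbb Eh(O))^2$. The Paley–Zygmund inequality gives $P(h(O)\ge\sqrt n\,\omega_n/4)\ge1/256$, and (12) finishes the proof. ∎

### B.4 Proof of Proposition 3

We use two more published results.

* **Pisier's inequality** [9, Theorem 2.2]. For a smooth function $f$ of a standard Gaussian vector and $q\ge1$, we have $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\|\|\nabla f\|_2\big\|_{L^q}$.
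* **Talagrand's comparison theorem** [8, Theorems 8.5.5 and 8.6.1]. Let $0\in\mathcal T'\subset\mathbb B_F$. Suppose a continuous centered process satisfies $\zeta_0=0$ and $\|\zeta_U-\zeta_V\|_{L^q}\le\Lambda\sqrt q\,\|U-V\|_F$ for all $q\ge1$. Then $\sup_{\mathcal T'}|\zeta_U|\le C\Lambda(\omega(\mathcal T')+u)$ with probability at least $1-2e^{-u^2}$.

The bound on $\eta$ in (9) required only $\omega(\mathcal T)+u\le\sqrt n$, so it still holds. In (8), only the second supremum in $\Psi$ is needed for $\delta$. After rescaling $X$ so that $\kappa_{\max}=1$, it suffices to prove
$$\sup_{U,V\in\mathcal T}\big|\langle U,(X^TX-n\Sigma_x)V\rangle\big|\le C\sqrt n(\omega+u)\tag{13}$$
with probability at least $1-2e^{-u^2}$.

For $U\in\mathbb B_F$, put $F_U=(n+\|XU\|_F^2)^{1/2}$ and $\zeta_U=F_U-\mathbb EF_U$. Then $\nabla_XF_U=\psi(XU)U^T$, where $\psi(A)=A/(n+\|A\|_F^2)^{1/2}$ has norm at most one and is $n^{-1/2}$-Lipschitz. For $D=U-V$, we obtain
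$$|F_U-F_V|\le\|XD\|_F,\qquad\|\nabla_X(F_U-F_V)\|_F\le\|D\|_F+\|XD\|_F/\sqrt n.$$

The matrix $X$ is the image of a standard Gaussian vector under a linear contraction. Hence $\big\|\|XD\|_F\big\|_{L^q}\le(\sqrt n+C\sqrt q)\|D\|_F$. Use the first bound above when $q\ge n$, and the second with Pisier's inequality when $q\le n$. Both give
$$\|\zeta_U-\zeta_V\|_{L^q}\le C\sqrt q\,\|U-V\|_F.$$

Apply the comparison theorem to $\mathcal T'=\{(U\pm V)/2:U,V\in\mathcal T\}$, whose width is at most $2\omega(\mathcal T)$. With the required probability, $\sup_{\mathcal T'}|\zeta_U|\le C(\omega+u)$. Now
$$\langle U,(X^TX-n\Sigma_x)U\rangle=\zeta_U^2+2\zeta_U\,\mathbb EF_U-\mathbb E\zeta_U^2,$$
where $\mathbb EF_U\le\sqrt{2n}$ and $\mathbb E\zeta_U^2\le1$. On $\mathcal T'$ this is at most $C\sqrt n(\omega+u)$ in absolute value. Polarization gives (13). ∎

## C Proof of auxiliary lemmas

### C.1 Proof of Lemma 1

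Let $(A',B')$ be an independent copy of $(A,B)$. The pairs $(A+A',B+B')/\sqrt2$ and $(A-A',B-B')/\sqrt2$ are again independent copies of $(A,B)$. Therefore $A^TB-A'^TB'$ has the same law as $A^TB'+A'^TB$. By Jensen's inequality and convexity,
$$\mathbb E\Phi(A^TB-\mathbb EA^TB)\le\mathbb E\Phi(A^TB'+A'^TB)\le\mathbb E\Phi(2A^TB').$$

The matrices $A$ and $B'$ are independent. By the covariance bounds, we can add independent centered Gaussian matrices $A'',B''$ so that $(A+A'',B'+B'')$ has the law of $(\alpha G,\beta H)$. The conditional mean of $(A+A'')^T(B'+B'')$ given $(A,B')$ is $A^TB'$. Jensen's inequality finishes the proof. ∎

### C.2 Proof of Lemma 2

Write $w=\omega(\mathcal T)$ and $w_n=\omega_n(\mathcal T)$, and define
$$a(G)=\sup_{U\in\mathcal T}\|GU\|_F,\qquad m(G)=\mathbb E_H\sup_{U\in\mathcal T}\langle GU,H\rangle.$$
The function $a$ is $1$-Lipschitz. The function $m$ is a seminorm, and $m(G)\le\|G\|w$ by the Sudakov–Fernique inequality. Thus $m$ is $w$-Lipschitz. By definition, $\mathbb Em=\sqrt n\,w_n$.

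Fix $G$. The Gaussian process $\langle U,G^THV\rangle=\langle GUV^T,H\rangle$, indexed by $U,V\in\mathcal T$, has increments with standard deviation
$$\|GUV^T-GU'V'^T\|_F\le\|G(U-U')\|_F+a\|V-V'\|_F.$$
Compare it with $\sqrt2\,(\langle GU,H\rangle+a\langle V,Z\rangle)$. By the Sudakov–Fernique inequality, its expected supremum is at most $\sqrt2(m+wa)$. Hence
$$\mathbb E_H\Psi(G^TH)\le3m+2wa.\tag{14}$$

This estimate also controls $a$. Indeed, $a^2\le n+\Psi(G^TG-nI)$, so Lemma 1 with $A=B=G$ and (14) give
$$(\mathbb Ea)^2\le n+6\sqrt n\,w_n+4w\,\mathbb Ea.$$
Since $w\le\sqrt n$, solving this inequality yields $\mathbb Ea\le5(\sqrt n+w_n)$. By concentration and $u\le\sqrt n$,
$$\|a\|_{L^p}\le C(\sqrt n+w_n),\qquad\|m\|_{L^p}\le C\sqrt n\,(w_n+w).$$

Finally, $H\mapsto\Psi(G^TH)$ is $2a$-Lipschitz. Apply concentration conditionally on $G$, use (14), and take the $L^p$-norm in $G$:
$$\|\Psi(G^TH)\|_{L^p}\le3\|m\|_{L^p}+C(w+u)\|a\|_{L^p}\le C\sqrt n\,(w+w_n+u).$$
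The last step uses $w+u\le\sqrt n$. ∎
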